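# The minimax regret of reinforcement learning with $(\min,+)$ linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Markov decision processes (MDPs) are usually handled by restricting the optimal state-action value function $Q^*$ to the span of $k$ basis functions. If the MDP is unknown and the span is a conventional linear one, learning can take exponentially many episodes even when the span contains $Q^*$. We determine what happens for spans in the $(\min,+)$ algebra. Suppose that an episode has total cost in $[0,1]$ and expected length at most $H$, and that $Q^*$ is a $(\min,+)$ linear combination of $k$ known functions. With no other assumption on the transitions or the initial states, the minimax regret over $N$ episodes is
$$\min\Big\{N,\ (kH)^{1/3}N^{2/3},\ k\sqrt{N\ln(HN)/\ln N}\Big\}$$
up to a factor $O(\ln N)$. In particular, $\sqrt N$ regret is attainable with no dependence on the number of states or actions and only logarithmic dependence on the horizon. That logarithm is necessary, even with two basis functions and a fixed initial state. The upper bounds also apply when $Q^*$ is outside the span. In any discounted MDP, if the basis includes a constant, the learner does as well as the value given by the $(\min,+)$ projected Bellman equation. The main algorithm plays greedily at a random tropical quantile of a distribution over weights. A pathwise inequality removes the horizon from its variance.

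## 1 Introduction

Optimal decisions in a Markov decision process (MDP) can be read off from the function $Q^*$, the fixed point of the $Q$-Bellman operator $T$. When there are too many states to store $Q^*$, approximate dynamic programming looks for it in the span of a few basis functions. One wants a method that solves the control problem, needs only that the basis represent $Q^*$ well, and has a cost governed by the number $k$ of basis functions. Conventional linear function approximation (LFA) cannot deliver all three (Section 3).

In the $(\min,+)$ algebra, the span of $\phi_1,\dots,\phi_k$ consists of the functions $\min_j(\phi_j+r_j)$. Such spans are well established in deterministic control (Akian et al., 2008; Bach, 2019). Chandrashekar and Bhatnagar (2014) applied them to discounted MDPs. They showed that, with the $(\min,+)$ projection $\Pi_M$, the projected Bellman equation (PBE)
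$$\tilde Q=\Pi_MT\tilde Q \tag{1}$$
has a unique solution, and they bounded its error in the maximum norm. Their iteration needs the model, and their projection examines every state. Later algorithms work from samples (Gonçalves, 2021; Liu and Kolarijani, 2024), but we know of no published regret bound for a general $(\min,+)$ basis.

This paper determines how much experience is needed to control an unknown MDP with such a basis. Costs are minimized, $H$ bounds the expected length of an episode, and $N$ is the number of episodes. The contributions are as follows.

1. We give a scheme, Tropical Quantile Sampling (TQS), with regret $O\big(k\sqrt{N\ln N\,\ln(HN)}\big)$ whenever $Q^*$ lies in the span (Theorem 5).
2. In an arbitrary discounted MDP, TQS has the same regret relative to the solution of (1), provided the basis includes a constant. It is therefore robust to approximation error, with no factor depending on $k$ (Corollary 1).
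3. We give a second scheme, with $O(k)$ memory, whose regret $\tilde O\big((kH)^{1/3}N^{2/3}\big)$ is smaller for short horizons (Theorem 6).
4. We prove a matching lower bound. This determines the minimax regret for all $k$, $H$ and $N$ up to a factor $O(\ln N)$ (Theorem 7 and Corollary 2).
5. We show that both the rate $k\sqrt N$ and the rate $\sqrt{N\ln H}$ are unavoidable even when every episode starts from the same state (Theorem 9).

These results concern the number of episodes. The policies played by TQS are cheap to evaluate, but we do not know how to compute its weights in polynomial time. The second scheme is computationally efficient.

## 2 Markov Decision Processes

An MDP has a finite state set $S$, a terminal state $\dagger\notin S$, and a finite nonempty set of actions at each state. Playing the pair $x=(s,a)$ produces a cost $g\ge0$ and a next state $s'\in S\cup\{\dagger\}$, whose joint law depends only on $x$. An episode is a trajectory $s_1,a_1,g_1,\dots,s_L,a_L,g_L$ with $s_{L+1}=\dagger$. We assume that, for every initial state and every policy,
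$$G:=\sum_{h=1}^Lg_h\le1\ \text{ almost surely},\qquad \mathbf E[L]\le H. \tag{2}$$
The $Q$-Bellman operator is
$$(TQ)(x)=\mathbf E\big[g+\min_{a'}Q(s',a')\,\big|\,x\big],$$
where the minimum is read as $0$ at $\dagger$. Under (2), $Q^*$ is the unique fixed point of $T$ (Bertsekas and Tsitsiklis, 1996). It takes values in $[0,1]$, and the optimal cost is $J^*(s)=\min_aQ^*(s,a)$.

Finite-horizon problems fit this model once the step counter is included in the state. So does a problem with discount factor $\alpha$ and stage costs in $[0,1]$: terminate each step with probability $1-\alpha$, and charge the stage cost only on the terminating step. Then $H=1/(1-\alpha)$, and $Q^*$ is $1-\alpha$ times the usual discounted value.

### 2.1 Regret

The learner plays $N\ge3$ episodes. It knows $N$, $H$ and the basis, but not the costs or transitions. As in Jin et al. (2018), the initial state $s^t_1$ of episode $t$ is arbitrary and may depend on earlier episodes. For a function $\bar Q$, write $\bar J(s)=\min_a\bar Q(s,a)$ and
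$$\mathrm{Reg}_N(\bar Q)=\mathbf E\sum_{t=1}^N\big(G_t-\bar J(s_1^t)\big).$$
The usual regret is $\mathrm{Reg}_N(Q^*)$. Throughout, $c$ and $C$ denote positive absolute constants, and $[k]=\{1,\dots,k\}$.

## 3 Online learning in conventional LFAs

### 3.1 Realizability

A basis *realizes* $Q^*$ if its span contains $Q^*$. For conventional spans this is not enough: the number of samples needed can be exponential in the smaller of the dimension and the horizon (Weisz et al., 2021; Wang et al., 2021). Approximation errors are also amplified by a factor that grows with the dimension (Du et al., 2020).

Positive results therefore usually restrict the dynamics, for example through low Bellman rank (Jiang et al., 2017) or linear transitions (Jin et al., 2020).

The exception closest to this paper is state aggregation. With $M$ cells per stage and stage rewards in $[0,1]$, Dong et al. (2019) obtain regret $\tilde O(\sqrt{H^5MN})$ from realizability alone. Aggregation is the special $(\min,+)$ basis in which each function is $0$ on one cell and $+\infty$ elsewhere. There the learner knows which weight determines each value. In a general $(\min,+)$ basis, this depends on the unknown weights.

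### 3.2 Dependence on the horizon

Jiang and Agarwal (2018) asked whether long horizons make learning harder once the total reward is bounded by one. For time-homogeneous tabular MDPs, the dependence on $H$ was reduced to a logarithm (Zhang et al., 2021) and then removed (Li et al., 2021). With $k$ state-action pairs, the leading term of the regret is $\tilde O(\sqrt{kN})$, free of $H$ (Zhou et al., 2026).

These methods estimate transition probabilities, which is impossible here because a state may never be seen twice.

## 4 $(\min,+)$ linear functions

Let $\mathbf R_{\min}=\mathbf R\cup\{+\infty\}$. Let $\phi_1,\dots,\phi_k$ be $\mathbf R_{\min}$-valued functions of the state-action pair, none identically $+\infty$. Their span $\mathcal V$ consists of the functions
$$Q_r(x)=(\Phi\otimes r)(x)=\min_{j\in[k]}\big(\phi_j(x)+r_j\big),\qquad r\in\mathbf R_{\min}^k.$$
We put $J_r(s)=\min_aQ_r(s,a)$ and $J_r(\dagger)=0$. The projection in (1) is $\Pi_Mv=\min\{Q\in\mathcal V:Q\ge v\}$.

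**Definition 1.** A *supersolution* is a function $\bar Q\in\mathcal V$ with $0\le\bar Q\le1$ and $\bar Q\ge T\bar Q$.

If $Q^*\in\mathcal V$, then $Q^*$ is a supersolution. Our upper bounds hold against every supersolution.

For the upper bounds we normalize the basis. First shift each $\phi_j$ so that its minimum is $0$, which does not change $\mathcal V$. If $Q_r$ takes values in $[0,1]$, then $r\ge0$. Moreover, $Q_r$ is unchanged when every $\phi_j$ and $r_j$ is capped at $1$, because each term that is lowered remains at least $1$. In Sections 5 and 6 we may therefore assume that
$$0\le\phi_j\le1,\qquad \bar Q=Q_{\bar z}\ \text{ for some }\bar z\in[0,1]^k. \tag{3}$$
In particular, $0\le J_r\le2$ for $r\in[0,1]^k$.

It matters that costs are minimized. Chandrashekar and Bhatnagar pair the $(\min,+)$ span with reward maximization. Their contraction argument works for either objective, but efficient learning does not.

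**Example 1.** Consider the usual combination lock with an integer horizon $H$. States are binary words of length less than $H$, and an action appends a letter. The reward is $1$ for completing a hidden word $w\in\{0,1\}^H$ and $0$ otherwise.

Let $\phi_{h,b}(s,a)$ be $0$ if the word $sa$ has letter $b$ in position $h$, and $+\infty$ otherwise. With weights $r_{h,b}=\mathbf 1[w_h=b]$, the function $Q_r(s,a)$ indicates whether $sa$ is a prefix of $w$. This is the optimal $Q$ function. Thus $2H$ basis functions realize it, yet finding $w$ takes $\Omega(2^H)$ episodes. $\blacksquare$

For discounted rewards, the substitution $Q\mapsto1-Q$ transfers our upper bounds to $(\max,+)$ spans.

## 5 $(\min,+)$ LFAs for online control

The *greedy policy of $r$* chooses, at state $s_h$, a pair $(a_h,j_h)$ that minimizes $\phi_j(s_h,a)+r_j$, and plays $a_h$. We call $j_h$ the *active index*. The temporal differences are
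$$d_h=g_h+J_r(s_{h+1})-J_r(s_h),\qquad\text{so that}\qquad\sum_{h=1}^Ld_h=G-J_r(s_1).$$
An episode that costs more than predicted must therefore have a positive sum of differences at some index $j$. The first lemma identifies the weight vectors that this counts against.

### 5.1 Sectors and quantiles

Define
$$D(r,z)=\max\{0,\ r_1-z_1,\dots,r_k-z_k\}.$$
The *sectors* at $r$ partition $\mathbf R^k$. The sector $\mathcal C_0(r)$ is $\{z:z\ge r\}$. Any other $z$ belongs to $\mathcal C_j(r)$, where $j$ is the least index with $r_j-z_j=D(r,z)$.

**Lemma 2.** *Let $Q_{\bar z}$ be a supersolution, and suppose that $r_j-\bar z_j\ge D(r,\bar z)-\eta$. Under the greedy policy of $r$, every step with $j_h=j$ satisfies $\mathbf E[d_h\mid\text{history up to }a_h]\le\eta$.*

**Proof.** Write $D=D(r,\bar z)$ and $x=(s_h,a_h)$. Since $r\le\bar z+D\mathbf 1$ and $D\ge0$, we have $J_r\le J_{\bar z}+D$ on $S\cup\{\dagger\}$. Since $j$ is active,
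$$J_r(s_h)=\phi_j(x)+r_j\ge\phi_j(x)+\bar z_j+D-\eta\ge Q_{\bar z}(x)+D-\eta.$$
The conditional mean of $d_h$ is thus at most $(TQ_{\bar z})(x)-Q_{\bar z}(x)+\eta\le\eta$. $\blacksquare$

So the steps with active index $j$ test a whole sector at once, whichever states they visit. We will choose $r$ so that the $k$ tested sectors have equal mass.

Balanced points of this kind were used by Chen et al. (2024) to find fixed points of maximum-norm contractions. They are combined with multiplicative weights in OpenAI's algorithm for that problem (see Fearnley, 2026). Those methods evaluate the whole map exactly, whereas our feedback is noisy, one-sided and confined to one trajectory. Part (a) of the next lemma is a form of transport duality (Aurenhammer et al., 1998; Comăneci and Joswig, 2022).

**Lemma 3.** *Let $p$ be a probability density on $[0,1]^k$.*

*(a) For each $u\in(0,1)$ there is $r^u\in[0,1]^k$ with $p(\mathcal C_j(r^u))=u/k$ for all $j\in[k]$. We call it a tropical $u$-quantile of $p$.*

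*(b) If $u$ is uniform on $\{\frac1{N+1},\dots,\frac N{N+1}\}$, then for every state $s$,*
$$\mathbf E_u\,J_{r^u}(s)\le\mathbf E_{z\sim p}\,J_z(s)+2/N.$$

**Proof.** (a) Let $F(r)=\mathbf E_{z\sim p}D(r,z)-\frac uk\sum_jr_j$. With $\mu=\max\{0,r_1,\dots,r_k\}$,
$$F(r)\ge(1-u)\mu+\frac uk\sum_j(\mu-r_j)-1.$$
The right side tends to infinity with $\|r\|$, so $F$ has a minimizer $r^u$.

For each $r$, the maximum defining $D(r,z)$ is almost surely attained only once. By dominated convergence, $\partial_jF(r)=p(\mathcal C_j(r))-u/k$, and this vanishes at $r^u$. All $k+1$ sectors at $r^u$ then have positive mass. Sector $0$ gives $r^u\le\mathbf 1$, and sector $j$ gives $r^u_j\ge0$.

(b) Let $q$ be the quantile function of $J_z(s)$ under $p$. On $\mathcal C_0(r^u)$, which has mass $1-u$, we have $J_z(s)\ge J_{r^u}(s)$. Hence $q(v)\ge J_{r^u}(s)$ for all $v>u$. Integrating $q$ over the intervals $(u,u+\frac1{N+1})$ gives
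$$\mathbf E_pJ_z(s)\ge\frac N{N+1}\,\mathbf E_uJ_{r^u}(s).$$
The claim follows because $J_z\le2$. $\blacksquare$

### 5.2 Removing the horizon

The differences $d_h$ have a bounded total, but their sums over individual indices can be of order $L$. Feeding these sums to an exponential weights update would cost a power of $H$.

The next lemma multiplies the differences by nonnegative predictable stakes, which preserves the conclusion of Lemma 2 up to a factor of two. The stakes are chosen so that the weighted sums pay for their own squares. The argument is in the spirit of the pathwise martingale inequalities of Acciaio et al. (2013).

**Lemma 4.** *Let $\omega>0$, $X_1,\dots,X_{L+1}\in[-2,2]$ and $j_1,\dots,j_L\in[k]$. There are stakes $b_h\in[0,2]$, each a function of $\omega,X_1,\dots,X_h,j_1,\dots,j_h$ only, such that the sums*
$$y_j=\sum_{h\le L:\ j_h=j}b_h(X_{h+1}-X_h)$$
*satisfy $\omega|y_j|\le1/2$ and*
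$$\sum_{j=1}^k\big(y_j-\omega y_j^2\big)\ge X_{L+1}-X_1-c_0\omega,\qquad c_0=2^{12}. \tag{4}$$

**Proof.** If $\omega>2^{-10}$, take all stakes to be zero. Otherwise let $\psi(x)=x-8\omega x^2$, and let $y_j(h)$ be the part of $y_j$ accumulated before step $h$. Set
$$b_h=\frac{\psi'(X_h)}{1-4\omega\,y_{j_h}(h)}\quad\text{if }\ \omega\sum_jy_j(h)^2<4,\qquad b_h=0\quad\text{otherwise}.$$
Let $\tau$ be the first step at which the second case applies, with $\tau=L+1$ if there is none. Nothing changes from step $\tau$ on.

For $h<\tau$ we have $|\psi'(X_h)-1|\le1/32$ and $4\omega|y_j(h)|\le8\sqrt\omega\le1/4$. Hence $b_h\in[0,2]$. Also $|y_j|\le2/\sqrt\omega+8$, so $\omega|y_j|\le1/2$.

Put $\Psi_h=\sum_j\big(y_j(h)-2\omega y_j(h)^2\big)$. For $h<\tau$ and $d=X_{h+1}-X_h$,
$$\begin{aligned}\Psi_{h+1}-\Psi_h&=b_hd\,\big(1-4\omega y_{j_h}(h)\big)-2\omega b_h^2d^2\\&\ge\psi'(X_h)d-8\omega d^2=\psi(X_{h+1})-\psi(X_h).\end{aligned}$$
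Therefore $\Psi_\tau\ge X_\tau-X_1-32\omega$. The left side of (4) equals $\Psi_\tau+\omega\sum_jy_j^2$. This proves (4) if $\tau=L+1$. If $\tau\le L$, then $\omega\sum_jy_j^2\ge4\ge X_{L+1}-X_\tau$, and (4) follows again. $\blacksquare$

### 5.3 Tropical Quantile Sampling

With $u$ as in Lemma 3(b), let $\Lambda=\mathbf E[1/u]$. Then $1\le\Lambda\le3\ln N$.

> **Algorithm 1: Tropical Quantile Sampling (TQS)**
>
> Set $\lambda=\sqrt{\ln(HN)/(N\Lambda)}$, and let $p_1$ be uniform on $[0,1]^k$. In episode $t$:
>
> 1. Observe $s_1^t$. Draw $u_t$ uniformly from $\{\frac1{N+1},\dots,\frac N{N+1}\}$.
> 2. Play the greedy policy of a tropical $u_t$-quantile $r^t$ of $p_t$.
> 3. Compute $y^t_1,\dots,y^t_k$ by Lemma 4, using the active indices, $\omega_t=2\lambda k/u_t$ and $X_h=J_{r^t}(s_h)+\sum_{i<h}g_i-1$. Put $y_0^t=0$.
> 4. Set $p_{t+1}(z)\propto p_t(z)e^{-\ell_t(z)}$, where
> $$\ell_t(z)=\lambda J_z(s^t_1)+\tfrac12\omega_ty^t_j\qquad\text{for }z\in\mathcal C_j(r^t).$$

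The first term of $\ell_t$ favours weights that promise a low cost, as in Feel-Good Thompson sampling (Zhang, 2022). The second is an importance-weighted loss, as in Auer et al. (2002), with sectors in the role of arms.

**Theorem 5.** *For every MDP satisfying (2) and every supersolution $\bar Q$, TQS has*
$$\mathrm{Reg}_N(\bar Q)\le Ck\sqrt{N\,\ln N\,\ln(HN)}.$$

**Proof.** If $\lambda>1/4$, the claim follows from $\mathrm{Reg}_N(\bar Q)\le N$. Assume $\lambda\le1/4$, so that $|\ell_t|\le1$. Let $Z_t=\mathbf E_{z\sim p_t}e^{-\ell_t(z)}$. We bound $-\sum_t\ln Z_t$ from both sides.

*From below.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $-\ln Z_t\ge\mathbf E_{p_t}[\ell_t-\ell_t^2]$. On sector $j$,
$$\ell_t^2\le8\lambda^2+\tfrac12\omega_t^2(y_j^t)^2.$$
Each sector $j\ge1$ has mass $u_t/k=2\lambda/\omega_t$. Using (4),
$$\begin{aligned}-\ln Z_t&\ge\lambda\,\mathbf E_{p_t}J_z(s_1^t)-8\lambda^2+\lambda\sum_{j=1}^k\big(y_j^t-\omega_t(y_j^t)^2\big)\\&\ge\lambda\Big(G_t+\mathbf E_{p_t}J_z(s_1^t)-J_{r^t}(s_1^t)-c_0\omega_t-8\lambda\Big).\end{aligned}$$
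The draw $u_t$ is independent of $p_t$ and $s^t_1$. Lemma 3(b) therefore gives
$$\mathbf E[-\ln Z_t]\ge\lambda\Big(\mathbf E\,G_t-\frac2N-\lambda(2c_0k\Lambda+8)\Big). \tag{5}$$

*From above.* Let $\eta=1/(HN)$, and let $B\subset[0,1]^k$ be a cube of side $\eta$ containing $\bar z$. Since $\prod_tZ_t=\int_{[0,1]^k}e^{-\sum_t\ell_t(z)}dz$, Jensen's inequality on $B$ gives
$$-\sum_t\ln Z_t\le k\ln(1/\eta)+\eta^{-k}\int_B\sum_t\ell_t(z)\,dz. \tag{6}$$
Fix $z\in B$, and condition on everything up to the choice of $r^t$. If $z\in\mathcal C_j(r^t)$ with $j\ge1$, then
$$r^t_j-\bar z_j\ge D(r^t,z)-\eta\ge D(r^t,\bar z)-2\eta.$$
By Lemma 2, each increment $X_{h+1}-X_h=d_h$ with $j_h=j$ has conditional mean at most $2\eta$. The increments are bounded, the stakes are predictable and lie in $[0,2]$, and $\mathbf E L\le H$. So $y_j^t$ has conditional mean at most $4\eta H$. The same bound is trivial for $j=0$. Since $J_z\le\bar J+\eta$,
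$$\mathbf E\,\ell_t(z)\le\lambda\big(\mathbf E\,\bar J(s_1^t)+\eta+4k\Lambda\eta H\big). \tag{7}$$

Combining (5), (6) and (7), and dividing by $\lambda$,
$$\mathrm{Reg}_N(\bar Q)\le\frac{k\ln(HN)}\lambda+\lambda N(2c_0k\Lambda+8)+3+4k\Lambda.$$
Substituting the value of $\lambda$ completes the proof. $\blacksquare$

**Corollary 1.** *Consider any discounted MDP, normalized as in Section 2, and any basis containing a constant function. Then the solution $\tilde Q$ of the PBE (1) is a supersolution, so Theorem 5 applies to it. With $\epsilon=\inf_{Q\in\mathcal V}\|Q-Q^*\|_\infty$, which TQS need not know,*
$$\mathrm{Reg}_N(Q^*)\le\frac{2\epsilon N}{1-\alpha}+Ck\sqrt{N\,\ln N\,\ln\frac N{1-\alpha}}.$$

**Proof.** Both $\Pi_M$ and $T$ are monotone, with $\Pi_M(Q+\beta)=\Pi_MQ+\beta$ and $T(Q+\beta)=TQ+\alpha\beta$ for constants $\beta$. As in Chandrashekar and Bhatnagar (2014), $\Pi_MT$ is therefore a monotone $\alpha$-contraction. Its fixed point satisfies $\tilde Q\ge T\tilde Q$, and hence $\tilde Q\ge Q^*\ge0$.

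If $Q\in\mathcal V$ is finite and $Q\ge TQ$, then $Q\ge\Pi_MTQ$, and iterating gives $Q\ge\tilde Q$. Taking $Q=1$ shows that $\tilde Q$ is a supersolution.

Finally, let $f\in\mathcal V$ have $\|f-Q^*\|_\infty=\epsilon'<\infty$. Then $Q=f+\frac{1+\alpha}{1-\alpha}\epsilon'$ satisfies $Q\ge TQ$. Hence $\tilde Q\le Q^*+2\epsilon/(1-\alpha)$. $\blacksquare$

## 6 A scheme for short horizons

When $H$ is small, it is cheaper to keep one optimistic weight vector and raise its coordinates in small steps, as in Delayed Q-learning (Strehl et al., 2006). Lemma 4 supplies the test for when to do so.

> **Algorithm 2: Delayed $(\min,+)$ Q-learning**
>
> Set $\omega=(kH\ln(2kN)/N)^{1/3}$, $m=\lceil H/\omega\rceil$, $r=0$ and $W_1=\dots=W_k=1$. In each episode:
>
> 1. Play the greedy policy of $r$.
> 2. Apply Lemma 4 to the first $L'=\min\{L,m\}$ steps, with $X_h=J_r(s_h)+\sum_{i<h}(g_i-1/m)-1$.
> 3. For each $j$, multiply $W_j$ by $1+\omega y_j$. If now $W_j\ge kN$, *reset* $j$: put $W_j=1$ and $r_j\leftarrow\min\{1,r_j+1/m\}$.

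The scheme stores $O(k)$ numbers and uses $O(k)$ operations per available action at each step.

**Theorem 6.** *For every MDP satisfying (2) and every supersolution $\bar Q$, Algorithm 2 has*
$$\mathrm{Reg}_N(\bar Q)\le C\big(kH\ln(2kN)\big)^{1/3}N^{2/3}.$$

**Proof.** The claimed bound is $C\omega N$, so we may assume $\omega\le1$. Call $j$ *critical* if $r_j\le\bar z_j<r_j+1/m$, and call the reset of a critical index a *failure*. Until the first failure, $r\le\bar z$, so $D(r,\bar z)=0$.

During that time, Lemma 2 applies to every critical $j$ with $\eta=1/m$. Thus $y_j$ has nonpositive conditional mean. From the moment $j$ becomes critical, $W_j$ is a nonnegative supermartingale starting at $1$, stopped at the first failure just before the reset. By Ville's inequality, it reaches $kN$ with probability at most $1/(kN)$. So a failure has probability at most $1/N$ and contributes at most $1$ to the regret.

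Suppose there is no failure. Then each index is reset at most $m$ times, and $W_j\le2kN$ throughout. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\omega\sum_t\sum_j\big(y^t_j-\omega(y^t_j)^2\big)\le k(m+1)\ln(2kN).$$
In each episode,
$$X_{L'+1}-X_1\ge G-J_r(s_1)-2L/m\ge G-\bar J(s_1)-2L/m.$$
The first inequality is immediate if $L\le m$. If $L>m$, it holds because the left side is at least $-1-J_r(s_1)$ and $G\le1$. Combining these bounds with (4) and $\mathbf EL\le H$,
$$\mathrm{Reg}_N(\bar Q)\le1+\frac{2km\ln(2kN)}\omega+c_0\omega N+\frac{2HN}m\le C\omega N.\qquad\blacksquare$$

## 7 Lower bounds

For a given basis, consider the least worst-case value of $\mathrm{Reg}_N(Q^*)$ that a learner can guarantee over all MDPs satisfying (2) with $Q^*\in\mathcal V$. Let $\mathcal R(k,H,N)$ be its supremum over all finite state-action sets and all bases of size $k$. Let $\mathcal R_1(k,H,N)$ be the same quantity when every episode starts from one known state. Define
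$$\rho(k,H,N)=\min\Big\{N,\ (kH)^{1/3}N^{2/3},\ k\sqrt{N\ln(HN)/\ln N}\Big\}.$$
We draw the MDP at random below, so it suffices to consider deterministic learners. The bases in this section are not normalized.

### 7.1 Arbitrary initial states

The following proof encodes a long sequence of $k$-armed bandit problems in a single weight vector.

**Theorem 7.** *For $k\ge2$, $H\ge1$ and $N\ge3$, we have $\mathcal R(k,H,N)\ge c\,\rho(k,H,N)$.*

**Proof.** Take integers $m\ge1$ and $1\le n\le\min\{k/2,N\}$. Put
$$\epsilon=\tfrac1{24}\min\big\{1,\sqrt{kmn/N}\big\},\qquad\delta=\epsilon/H,\qquad\beta_q=2\delta(4N)^{m-q}\quad(q\in[m]).$$
We show that $\mathcal R\ge\epsilon N/5$ whenever
$$24\,n\epsilon\,(4N)^{m-1}\le H,\quad\text{that is,}\quad n\beta_1\le1/12. \tag{8}$$

*Weights and states.* For each $q\in[m]$, independently draw a uniformly random sequence $\sigma_q(1),\dots,\sigma_q(n)$ of distinct elements of $[k]$. Let $e_q(j)=l-1$ if $j=\sigma_q(l)$, and $e_q(j)=n$ if $j$ is not in the sequence. The hidden weights are $z_j=\sum_q\beta_qe_q(j)$.

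Split the episodes as evenly as possible into $mn$ phases $(q,l)$, in lexicographic order. In phase $(q,l)$, the initial state is the vector $w$ with
$$w_j=\sum_{q'<q}\beta_{q'}e_{q'}(j)+\beta_q\cdot\begin{cases}e_q(j)-1,&j\in\{\sigma_q(1),\dots,\sigma_q(l-1)\},\\ l-1,&\text{otherwise.}\end{cases}$$
Call $\sigma_q(l)$ the *target* of the phase. The state $w$ depends only on the earlier targets. Let $S$ contain all vectors that can arise in this way, for any draw and any phase. By (8), $|z_j-w_j|\le3n\beta_1\le1/4$ for every possible $z$ and every $w\in S$.

*Basis and dynamics.* The actions are $i\in[k]$, and
$$\phi_j(w,i)=\tfrac12-w_j+\delta\,\mathbf 1[j\ne i].$$
With $\theta=\min_j(z_j-w_j)$, we have $J_z(w)=\frac12+\theta$ and
$$Q_z(w,i)=J_z(w)+\min\{z_i-w_i-\theta,\ \delta\}.$$
With probability $1-1/H$, playing $i$ at $w$ leaves the state unchanged at no cost. Otherwise the episode ends with a Bernoulli cost of mean
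$$J_z(w)+H\big(Q_z(w,i)-J_z(w)\big)\in[0,1].$$
Then (2) holds and $TQ_z=Q_z$, so $Q^*=Q_z$.

*Reduction to bandits.* In phase $(q,l)$, every $j$ other than the target has $z_j-w_j\ge\beta_q$. The target has
$$0\le z_j-w_j\le\frac{2n\beta_q}{4N}\le\min\Big\{\frac{\beta_q}2,\ \frac1{24N}\Big\}.$$
Since $\beta_q/2\ge\delta$, the cost of the episode has mean $\frac12+\theta+\epsilon\mathbf 1[i\ne\sigma_q(l)]$, where $i$ is the last action and $0\le\theta\le1/(24N)$. The length of the episode carries no information. So an episode is one pull of a bandit arm, and the regret is $\epsilon$ times the expected number of pulls that miss the target.

Replace $\theta$ by $0$ in every episode. This changes the law of the whole interaction by at most $1/24$ in total variation. In the modified process, given the earlier phases, the current target is uniform over $k'=k-l+1\ge\max\{2,k/2\}$ arms.

We now use the argument of Auer et al. (2002). Suppose the phase has $N'\ge1$ episodes, so that $N'\le\max\{1,2N/(mn)\}$. Let $\nu_i$ be the expected number of pulls of arm $i$ when all arms have mean $\frac12+\epsilon$. The KL divergence from that law to the law with target $i$ is at most $4\epsilon^2\nu_i$. By the inequalities of Pinsker and Jensen, the expected fraction of pulls on the target is at most
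$$1/k'+\sqrt{2\epsilon^2N'/k'}\le3/4.$$
The true regret is therefore at least
$$\epsilon N\Big(\frac14-\frac1{24}\Big)\ge\frac{\epsilon N}5=\frac1{120}\min\big\{N,\sqrt{kmnN}\big\}. \tag{9}$$

*Choice of parameters.* If $H\le N$, take $m=1$ and
$$n=\Big\lfloor\min\big\{k/2,\ N,\ \max\{1,(H^2N/k)^{1/3}\}\big\}\Big\rfloor.$$
Then (8) holds, because either $n=1$ or $n\sqrt{kn/N}\le H$. The bound (9) is at least $c\min\{N,(kH)^{1/3}N^{2/3},k\sqrt N\}$. This suffices, since $\ln(HN)\le2\ln N$.

If $H>N$, take $n=\lfloor\min\{k/2,N\}\rfloor$ and $m=1+\lfloor\ln(H/N)/\ln(4N)\rfloor$. Again (8) holds, and $\ln(HN)\le5m\ln N$. The bound (9) is at least $c\min\{N,k\sqrt{mN}\}$, which suffices. $\blacksquare$

**Corollary 2.** *For all $k\ge2$, $H\ge1$ and $N\ge3$,*
$$c\,\rho(k,H,N)\ \le\ \mathcal R(k,H,N)\ \le\ C\,\rho(k,H,N)\,\ln N.$$

**Proof.** Combine Theorems 5, 6 and 7 with the trivial bound $N$. Theorem 6 is needed only when $k\le N$, and then $\ln(2kN)\le3\ln N$. $\blacksquare$

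### 7.2 A fixed initial state

With a fixed start, the sequence of subproblems has to be generated by the learner's own actions. Both constructions below use the following device.

Fix $n\ge1$ and $\epsilon\le1/100$, and put $\delta=\epsilon/n$ and $\kappa=1/(4n)$. Take a layered graph of depth $n$ with one root, in which action $i$ leads from $s$ to a known state $s'$. Label each pair $(s,i)$ a *hit* or a *miss*. Let $J$ be a function on the states with
$$\tfrac12\le J\le\tfrac12+3\epsilon,\qquad J(s')\ge J(s)+\delta\ \text{ on every edge}.$$
Define
$$Q(s,i)=J(s)+\delta\,\mathbf 1[\text{miss}],\qquad\xi=J(s')-Q(s,i)\ge0,\qquad\pi=\frac{\kappa+\xi}{J(s')}-\kappa.$$
Playing $(s,i)$ ends the episode at cost $1$ with probability $\kappa$, and at cost $0$ with probability $\pi$. Otherwise the state moves to $s'$ at no cost, except that at depth $n$ the episode ends with a Bernoulli cost of mean $J(s')$.

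Nothing is learned before an episode ends. We may therefore assume that the learner commits to a *plan* of $n$ actions at the start of each episode.

**Lemma 8.** *(a) This defines an MDP with $L\le n$. If every state of depth less than $n$ has a hit, then $Q^*=Q$, and a plan with $\nu$ misses has expected regret at least $\nu\delta/4$.*

*(b) Consider a second instance on the same graph, marked with hats. On each edge,*
$$|\pi-\hat\pi|\le2|\xi-\hat\xi|+4(\kappa+\hat\xi)\,|J(s')-\hat J(s')|.$$
*For a plan leading to $s_{n+1}$, the KL divergence between the two laws of the episode, in either order, is at most*
$$12n\sum_{h=1}^n(\pi_h-\hat\pi_h)^2+5\big(J(s_{n+1})-\hat J(s_{n+1})\big)^2.$$

**Proof.** (a) Along any plan, $\sum_h\xi_h\le3\epsilon$. Also $\kappa/2\le\pi\le\kappa+2\xi$, so $\sum_h(\kappa+\pi_h)\le3/4$. The probabilities are therefore valid, and every step of the plan is reached with probability at least $1/4$.

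The identity $\kappa+(1-\kappa-\pi)J(s')=Q(s,i)$ is the Bellman equation once $J=\min_iQ$. The expected regret of an episode is the expected sum of $Q^*-J^*$ over its steps, which gives the bound.

(b) The first inequality follows from $J,\hat J\ge1/2$. For the second, use the chain rule and bound each divergence by the $\chi^2$ divergence. Step $h$ contributes at most $(8n+4)(\pi_h-\hat\pi_h)^2$. The final Bernoulli variable contributes the last term, since $J(1-J)\ge1/5$. $\blacksquare$

**Theorem 9.** *For $k\ge2$, $H\ge1$ and $N\ge3$,*
$$\mathcal R_1(k,H,N)\ge c\min\Big\{N,\ \sqrt{\big(k\min\{k,H\}+\ln H\big)N}\Big\}.$$

**Proof.** It suffices to treat the two terms separately. The construction of Theorem 7 with $m=n=1$ has a fixed initial state and gives $c\min\{N,\sqrt{kN}\}$. So we may assume $k\ge256$ and $H\ge2$ for the first term, and $H\ge64$ for the second.

**The term $k\min\{k,H\}$.** Let $n$ be the largest even integer not exceeding $\min\{H,k/16\}$. Put
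$$n_0=\Big\lceil\frac{128N}k\Big\rceil,\qquad n_1=\frac{n_0k}{16n}\ge n_0,\qquad\epsilon=\frac1{100}\min\Big\{1,\sqrt{\frac n{n_0}}\Big\}.$$
States are sets $U\subset[k]$, starting from $\emptyset$. An action $i\notin U$ leads to $U\cup\{i\}$. The basis is
$$\phi_j(U,i)=\tfrac12+\delta|U|+\delta\,\mathbf 1[j\ne i]\quad(j\notin U),\qquad\phi_j(U,i)=+\infty\quad(j\in U).$$
Let $\sigma$ be a uniformly random permutation of $[k]$, and let $z_{\sigma(l)}=(l-1)\delta$. Let $M(U)$ be the largest $l\ge0$ with $\sigma(1),\dots,\sigma(l)\in U$.

Call an action a hit if it increases $M$, and set $J(U)=\frac12+\delta|U|+\delta M(U)$. Then $Q_z=J+\delta\mathbf 1[\text{miss}]$, so Lemma 8 gives an MDP with $Q^*=Q_z$. Let $M_t$ be the value of $M$ at the end of the plan of episode $t$. That plan has at most $M_t$ hits, so its regret is at least $\epsilon/8$ if $M_t<n/2$.

Let $\mathbf P$ be the joint law of $\sigma$ and the interaction. For $0\le l<n/2$, let $\mathbf P_l$ be the law obtained by using $\min\{M,l\}$ in place of $M$ in the definitions of $J$ and of hits. Under $\mathbf P_l$, given $\sigma(1),\dots,\sigma(l)$, the plans are independent of the rest of $\sigma$.

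Consider an episode with $e=(M_t-l)^+$. Along its plan, the two instances satisfy $|J-\hat J|\le\delta e$ and $\sum_h|\xi_h-\hat\xi_h|\le2\delta e$. Hence $\sum_h|\pi_h-\hat\pi_h|\le6\delta e$. By Lemma 8(b), the divergence of the episode is at most
$$440\,\epsilon^2e^2/n. \tag{10}$$

Let $\tau_l$ be the episode in which $M_t\ge l$ holds for the $n_0$-th time, or $\infty$ if there is none. These times are nondecreasing in $l$. We claim that the event
$$E_l=\big\{\tau_{l+1}\le\min\{N,\tau_l+n_1\}\big\}$$
has $\mathbf P(E_l)\le1/2$.

Under $\mathbf P_l$, condition on the plans and on $\sigma(1),\dots,\sigma(l)$. Up to time $\min\{N,\tau_l+n_1\}$, at most $2n_1$ episodes have $M_t\ge l$. Each of their plans contains $\sigma(l+1)$ with probability at most $2n/k$. By Markov's inequality,
$$\mathbf P_l(E_l)\le\frac{4nn_1}{kn_0}=\frac14.$$

Now condition also on $\sigma(l+1)$, which determines $\tau_{l+1}$. Up to time $\min\{N,\tau_{l+1}\}$, at most $n_0$ episodes have $e\ge1$. In each of them, $e\ge v$ has conditional probability at most $(2n/k)^{v-1}\le8^{1-v}$, so $e^2$ has conditional mean at most $2$.

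By (10) and the chain rule, the divergence from $\mathbf P_l$ to $\mathbf P$, restricted to $\sigma$ and the history up to that stopping time, is at most $880\epsilon^2n_0/n\le1/8$. These data determine $E_l$, so Pinsker's inequality proves the claim.

By Markov's inequality, with probability at least $1/3$, more than $n/8$ of the $n/2$ events $E_l$ fail. If in addition $\tau_{n/2}\le N$, then
$$N>nn_1/8=n_0k/128\ge N,$$
which is impossible. So with probability at least $1/3$, at most $n_0-1\le N/2$ episodes have $M_t\ge n/2$. The regret is at least $\epsilon N/48\ge c\min\{N,\sqrt{nkN}\}$.

**The term $\ln H$.** It suffices to take $k=2$, since basis functions can be repeated. Put
$$n=\lfloor H\rfloor,\qquad n'=\lfloor n/4\rfloor\ge16,\qquad\epsilon=\tfrac1{100}\min\big\{1,\sqrt{(\ln n')/N}\big\}.$$
States are pairs $v=(v_1,v_2)$ of nonnegative integers, starting from $(0,0)$. Action $i\in\{1,2\}$ increases $v_i$ by one. With $\theta$ uniform on $\{0,\dots,n'-1\}$, let
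$$\phi_j(v,i)=\tfrac12+\delta(v_1+v_2)+2\delta v_j+\delta\,\mathbf 1[j\ne i],\qquad z=\big(0,(2\theta+1)\delta\big).$$
Set $J=J_z$. The hit is action $1$ if $v_1-v_2\le\theta$, and action $2$ otherwise. The numbers $z_j+2\delta v_j$ differ by at least $\delta$, so $Q_z=J+\delta\mathbf 1[\text{miss}]$. Lemma 8 again gives an MDP with $Q^*=Q_z$.

A plan is a walk of $v_1-v_2$ on the integers. Its distance from $\theta+\frac12$ grows by one at each miss. It shrinks by one at each hit, except at crossings of the edge $\{\theta,\theta+1\}$, where it is unchanged. Therefore
$$n\le2\cdot\#\text{misses}+\theta+\#\text{crossings}.$$
A plan with at most $n/8$ misses thus crosses that edge more than $n/2$ times, and so identifies $\theta$.

For any two values of $\theta$, Lemma 8(b) with $0\le\xi,\hat\xi\le3\delta$ gives $|\pi-\hat\pi|\le12\delta$. The divergence is then at most $1800\epsilon^2$ per episode. By Fano's inequality, each plan identifies $\theta$ with probability at most
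$$\frac{1800N\epsilon^2+\ln2}{\ln n'}\le\frac12.$$
By Lemma 8(a), the regret is at least $\epsilon N/64\ge c\min\{N,\sqrt{N\ln H}\}$. $\blacksquare$

For a fixed initial state, Theorems 5 and 9 match up to logarithmic factors when $H\ge k$. For $H<k$ they leave a gap, which we have not closed.
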